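\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{a4wide}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short $\Sigma_2^p$-completeness proof for efficient and envy-free allocation with additive utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short reduction that proves two results of de Keijzer on indivisible resources and agents with additive utility functions:
\begin{itemize}
\item It is $\Sigma_2^p$-complete to decide whether some allocation is both Pareto-efficient and envy-free.
\item It is $\mathsf{coNP}$-complete to decide whether a given allocation is Pareto-efficient.
\end{itemize}
The number of agents is part of the input. Both problems remain hard when the utilities are nonnegative integers written in unary.
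\end{abstract}

\section{Introduction}

Suppose that indivisible resources are to be divided among agents, and that each agent values a bundle at the sum of its values for the resources in it. We would like an allocation that is \emph{envy-free}, so that nobody prefers another agent's bundle, and \emph{Pareto-efficient}, so that nobody can be made better off without harming someone else. Such an allocation need not exist.

Bouveret and Lang \cite{BL} asked how hard it is to decide whether one does. De Keijzer \cite{dK} proved that the problem is $\Sigma_2^p$-complete; see also the conference paper with Bouveret, Klos and Zhang \cite{dKBKZ}. Bliem, Bredereck and Niedermeier \cite{BBN} studied its parameterized complexity. Recently Bu and Tao \cite{BT} showed that it stays $\Sigma_2^p$-complete for a constant number of agents, and also for arbitrarily many agents with values in $\{0,1,2\}$. Our aim is a simpler proof of de Keijzer's theorem, and we do not recover these two refinements.

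The closest earlier argument is that of \cite{dK}, which has two stages. A first reduction shows that testing efficiency is $\mathsf{coNP}$-hard: a given allocation can be improved by a circular trade exactly when a formula is satisfiable. A second and much larger reduction adds helper agents, compensation resources and envy-protection agents and resources. These encode the outer quantifier and force every efficient and envy-free allocation into a prescribed form.

We show that these additions can all be dropped. The four kinds of agents and four kinds of resources of the first reduction already suffice for $\Sigma_2^p$-hardness. The circular trade is taken from \cite{dK}, and so is the plan of using envy to fix the allocation from which the trade starts. We make three changes.
\begin{enumerate}
\item The resources that represent clauses become interchangeable coins. Envy then fixes their distribution by the pigeonhole principle.
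\item The agent that holds the variable resources only breaks even in the trade. The resource it trades them for is therefore also enough to make it envious if it lacks any of them.
\item After a standard copying of variables, a universal variable is represented by a single agent, which wants three resources.
\end{enumerate}
Efficiency is then verified by adding up utilities, in place of a case analysis over the agents.

Section \ref{sec:eef} contains the definitions and the proof. The only outside result it uses is the $\Pi_2^p$-completeness of $\forall\exists$3CNF. Section \ref{sec:po} obtains the $\mathsf{coNP}$ result as a special case.

\section{Complexity of the existence of efficient and envy-free allocations}\label{sec:eef}

\subsection{Preliminaries}

\begin{definition}[Additive setting and allocation]
An additive setting consists of a finite set $A$ of agents, a finite set $\mathcal{O}$ of resources, and a rational coefficient $\alpha[a,o]$ for every $a \in A$ and $o \in \mathcal{O}$. The utility of $a$ for a bundle $S \subseteq \mathcal{O}$ is $u_a(S) = \sum_{o \in S} \alpha[a,o]$. An allocation $\pi$ gives each agent $a$ a bundle $\pi(a) \subseteq \mathcal{O}$, and these bundles are pairwise disjoint. We say that $a$ \emph{holds} $o$ if $o \in \pi(a)$, and that $a$ \emph{wants} $o$ if $\alpha[a,o] > 0$.
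\end{definition}

Resources may be left unallocated. The proofs apply unchanged if this is forbidden, since all allocations that we construct then allocate every resource.

\begin{definition}[Envy-freeness and Pareto-efficiency]
An allocation $\pi$ is \emph{envy-free} if $u_a(\pi(a)) \geq u_a(\pi(a'))$ for all agents $a, a'$. An allocation $\pi'$ \emph{dominates} $\pi$ if $u_a(\pi'(a)) \geq u_a(\pi(a))$ for all $a$, with strict inequality for some $a$. We call $\pi$ \emph{Pareto-efficient}, or simply \emph{efficient}, if no allocation, envy-free or not, dominates it.
\end{definition}

\begin{definition}[EEF-EXISTENCE-ADDITIVE]
Given an additive setting, decide whether it has an allocation that is efficient and envy-free (EEF).
\end{definition}

\begin{definition}[$\forall\exists$3CNF]
An instance consists of disjoint sets $X$ and $Y$ of variables and a set $C$ of clauses, each a set of at most three literals over $X \cup Y$. For a truth assignment $s$ to $X$, we say that $C$ is \emph{satisfiable on $s$} if some extension of $s$ to $X \cup Y$ satisfies all clauses. The question is whether $C$ is satisfiable on every $s$.
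\end{definition}

This problem is $\Pi_2^p$-complete \cite{St, Wr}, so its complement is $\Sigma_2^p$-complete. We call a literal an $X$-literal or a $Y$-literal according to its variable. An assignment $s$ to $X$ makes only $X$-literals true or false.

\subsection{The reduction and its correctness}

\begin{theorem}\label{thm:main}
EEF-EXISTENCE-ADDITIVE is $\Sigma_2^p$-complete. It remains so when all coefficients are nonnegative integers written in unary.
\end{theorem}

\begin{proof}
The problem asks whether there is a $\pi$ such that, for all $\pi'$, the allocation $\pi$ is envy-free and not dominated by $\pi'$. This condition on $(\pi,\pi')$ can be tested in polynomial time, so the problem is in $\Sigma_2^p$.

For hardness we reduce from the complement of $\forall\exists$3CNF. We may assume the following about the instance $\langle X, Y, C\rangle$:
\begin{equation}\label{eq:normal}
\begin{gathered}
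\text{each $X$-literal lies in exactly one clause,}\\
\text{no clause contains two $X$-literals, and } |C| \geq 5.
\end{gathered}
\end{equation}
To arrange this, replace each $x \in X$ throughout $C$ by a new variable $y_x \in Y$, and add the clauses $\{x, \neg y_x\}$ and $\{\neg x, y_x\}$, which force $y_x = x$. Then add five unit clauses on five new variables of $Y$. Neither step changes the answer.

Let $n = |X| + |Y|$ and $m = |C|$, and let $d_l$ be the number of clauses containing the literal $l$. We construct the following setting.
\begin{itemize}
\item There is a \emph{clause agent} $a_c$ for each clause $c$, and a \emph{literal agent} $a_l$ for each literal $l$, except that \textbf{for $x \in X$, the names $a_x$ and $a_{\neg x}$ denote one and the same agent}. There are two further agents, the \emph{keeper} and the \emph{banker}.
\item There is a \emph{variable resource} $o_v$ for each $v \in X \cup Y$, and a \emph{literal resource} $o_{c,l}$ for each clause $c$ and each $l \in c$. There are also $m$ \emph{coins} and one \emph{prize}.
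\item The coefficients are given by the table, and all others are zero. The first row is consistent for $x \in X$, because $d_x = d_{\neg x} = 1$.
\end{itemize}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|c|c|c|c|}
 & keeper & literal agents & clause agents & banker \\ \hline
$o_v$ & $1$ & $d_l$ for $a_l$, where $l \in \{v, \neg v\}$ & & \\ \hline
$o_{c,l}$ & & $1$ for $a_l$ & $1$ for $a_c$ & \\ \hline
each coin & & & $1$ for all & $1$ \\ \hline
prize & $n$ & & $1$ for all & $m - \frac12$ \\ \hline
\end{tabular}
\end{center}

The construction takes polynomial time. Doubling the banker's coefficients affects neither envy nor domination, and turns all coefficients into nonnegative integers of value at most $\max(n, 2m)$.

It remains to show that an EEF allocation exists if and only if $C$ is unsatisfiable on some $s$. Lemmas \ref{lem:ef} and \ref{lem:po} give the ``if'' direction, and Lemma \ref{lem:no} gives the converse.

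\begin{definition}[The allocation $\pi_s$]
Let $s$ be an assignment to $X$. In $\pi_s$ the banker holds the prize, the keeper holds all variable resources, and each clause agent holds one coin. The resource $o_{c,l}$ is held by $a_c$ if $l$ is an $X$-literal that is false under $s$, and by $a_l$ otherwise.
\end{definition}

\begin{lemma}\label{lem:ef}
For every $s$, the allocation $\pi_s$ is envy-free.
\end{lemma}

\begin{proof}
The keeper has utility $n$, the banker has $m - \frac12$, each $a_l$ has $d_l$, and each $a_c$ has at least $1$. So every agent values its bundle at least as much as any single resource. Moreover, no agent wants two resources from the bundle of another agent:
\begin{itemize}
\item The banker holds only one resource.
\item The keeper's resources are otherwise wanted only by literal agents, each of which wants at most one of them.
\item A literal agent holds resources $o_{c,l}$ for a single literal $l$. Each of them is otherwise wanted only by its own clause agent $a_c$.
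\item A clause agent holds one coin and, by (\ref{eq:normal}), at most one literal resource. No other agent wants both. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:po}
If $C$ is unsatisfiable on $s$, then $\pi_s$ is efficient.
\end{lemma}

\begin{proof}
Suppose that $\pi'$ dominates $\pi_s$. We first show that the keeper holds the prize in $\pi'$. If not, it must retain all variable resources, and its utility is unchanged. Every other resource is already held in $\pi_s$ by an agent who values it most among the agents other than the keeper. So the sum of all utilities is no larger in $\pi'$ than in $\pi_s$, which contradicts domination.

Thus the banker has lost the prize, and needs all $m$ coins to make up for it. Extend $s$ by setting $y \in Y$ to true exactly when $a_y$ holds $o_y$ in $\pi'$. We claim that this satisfies every clause $c$.

The agent $a_c$ has lost its coin and does not hold the prize. So it holds some $o_{c,l}$ in $\pi'$ that was held by $a_l$ in $\pi_s$. If $l$ is an $X$-literal, then $l$ is true under $s$ by the definition of $\pi_s$. If $l \in \{y, \neg y\}$ with $y \in Y$, then $a_l$ has lost $o_{c,l}$ and must hold $o_y$, the only resource that it wanted and lacked. Again $l$ is true. Hence $C$ is satisfiable on $s$, a contradiction.
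\end{proof}

\begin{lemma}\label{lem:no}
If $C$ is satisfiable on every $s$, then there is no EEF allocation.
\end{lemma}

\begin{proof}
Suppose that $\pi$ is EEF. Every resource is wanted by some agent, so by efficiency every resource is held by an agent who wants it. Envy-freeness then implies that
\begin{equation}\label{eq:top}
u_a(\pi(a)) \geq \alpha[a,o] \quad \text{for every agent $a$ and every resource $o$.}
\end{equation}
We locate the resources in four steps.
\begin{enumerate}
\item \emph{The banker holds the prize.} Otherwise it holds all $m \geq 5$ coins, by (\ref{eq:top}). A clause agent can then get utility only from the prize and at most three literal resources, so it envies the banker.

\item \emph{The keeper holds all variable resources.} This follows from (\ref{eq:top}), since it lacks the prize.

\item \emph{There is an assignment $s$ to $X$ such that $a_l$ holds $o_{c,l}$ unless $l$ is an $X$-literal that is false under $s$.} Literal agents hold no variable resources. So by (\ref{eq:top}), the agent of a $Y$-literal $l$ holds all $d_l$ resources $o_{c,l}$, and for $x \in X$ the agent $a_x = a_{\neg x}$ holds at least one of its two literal resources. Pick one that it holds, and let $s$ make the corresponding literal true.

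\item \emph{Every clause agent holds exactly one coin.} Suppose that $a_c$ holds none. By steps 1 and 3 and by (\ref{eq:normal}), its utility is at most $1$. The coins and the prize are $m+1$ resources, each worth $1$ to $a_c$, and they are held by the banker and the other $m-1$ clause agents. One of these $m$ agents holds at least two of them, and $a_c$ envies that agent. So each of the $m$ clause agents holds a coin, and there are only $m$ coins.
\end{enumerate}
Extend $s$ to an assignment that satisfies $C$, and carry out the following trade.
\begin{itemize}
\item The banker gives the prize to the keeper.
\item The keeper gives each $o_v$ to $a_l$, where $l$ is the true literal in $\{v, \neg v\}$.
\item For each true literal $l$, the agent $a_l$ gives $o_{c,l}$ to $a_c$ for all clauses $c$ containing $l$.
\item Every clause agent gives its coin to the banker.
\end{itemize}
By steps 1--4, each agent holds what it is asked to give. The keeper loses $n$ and gains $n$. The agent of a true literal $l$ loses $d_l$ and gains $d_l$. Each clause agent loses $1$ and gains at least $1$, because its clause is satisfied. The banker loses $m - \frac12$ and gains $m$. No other agent is affected. The resulting allocation dominates $\pi$, a contradiction.
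\end{proof}

This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Complexity of testing a given allocation for efficiency}\label{sec:po}

The next result is also from \cite{dK}, where it has a separate reduction. Here it is the case of the construction above in which there are no universal variables.

\begin{corollary}
Deciding whether a given allocation in an additive setting is efficient is $\mathsf{coNP}$-complete, even when all coefficients are nonnegative integers written in unary.
\end{corollary}

\begin{proof}
A dominating allocation certifies inefficiency, so the problem is in $\mathsf{coNP}$. Given a 3CNF formula $C$, apply the reduction with $X = \varnothing$, and let $s$ be the empty assignment. If $C$ is unsatisfiable, then $\pi_s$ is efficient by Lemma \ref{lem:po}. If $C$ is satisfiable, then $\pi_s$ is envy-free by Lemma \ref{lem:ef} but not EEF by Lemma \ref{lem:no}, so it is not efficient.
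\end{proof}

\end{document}
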